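# Exact Differentiability Conditions for the Generalized Lorenz Curve with an Application to Smoothed Distribution Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies the generalized Lorenz curve of a distribution on $[0,\infty)$ as an element of the Sobolev space $W^{s,r}$, where $1\le r<\infty$, $0\le s<1/r$ and $W^{0,r}=L^r$. For perturbations that converge in a weighted integral seminorm, we give a necessary and sufficient condition for the difference quotients of the Lorenz map to converge to its derivative. No density or moment is assumed. We then consider i.i.d. data and either the empirical distribution function or, when there is no atom at zero, a boundary corrected estimator with a nonnegative, compactly supported, two-sided kernel and a nonrandom bandwidth $b_n\to0$. The estimated curve has the usual centered Gaussian limit if and only if a tail integral is finite and the smoothing bias is $o(n^{-1/2})$. For symmetric kernels we find the exact order of this bias in $L^r$, provided the distribution function vanishes near zero or has an almost everywhere positive derivative. For a symmetric kernel and a positive Lipschitz density with integrable derivative, the exact bandwidth condition in all these spaces is $nb_n^4\to0$.

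## 1 Introduction

In this note, we ask exactly when the functional delta method applies to the generalized Lorenz curve of an income distribution. Kanaya and Bhattacharya (2017, henceforth KB) proved that the Lorenz map is Hadamard differentiable into $L^1$ in a restricted sense. Their distribution has a finite mean and a positive, bounded, continuous density, and their perturbations are smooth and satisfy a uniform integrability condition. We remove all conditions on the distribution and replace the restriction on the perturbations by one that is necessary and sufficient (Theorem 1). We also strengthen the norm from $L^1$ to $W^{s,r}$, for any $1\le r<\infty$ and $0\le s<1/r$.

KB applied their theorem to a boundary corrected kernel estimator. They imposed two-sided bounds on the tail of the density, a bandwidth $b_n=o(n^{-1/2})$, and a polynomial lower bound on $b_n$. For the same estimator, with a kernel that has mass on both sides of the origin and any distribution without an atom at zero, Theorem 2 characterizes weak convergence in each $W^{s,r}$ and in the uniform norm. It covers the empirical distribution function as well. One of its conditions concerns the smoothing bias, which Theorem 3 evaluates. The main difficulty there is that the boundary and interior biases can cancel. For symmetric kernels, we show that cancellation cannot reduce the order of the $L^r$ bias when the distribution function has an almost everywhere positive derivative.

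The classical limit theory for empirical Lorenz curves is due to Goldie (1977) and Csörgő, Csörgő and Horváth (1986). Kaji (2019) developed a delta method for the quantile process in $L^1$, and Beare and Kaji (2026a) found the exact condition for that process to converge. Cárcamo (2017) gave exact $L^r$ conditions for integrals of the empirical distribution function, which are linear statistics. The closest work is Beare and Kaji (2026b). They characterize convergence of the unsmoothed integrated quantile process in the Alexiewicz, $L^1$ and uniform norms, so the unsmoothed $L^1$ and uniform cases of Theorem 2 are theirs. They also treat negative observations, the bootstrap and efficiency, which we do not. To our knowledge, the criterion in Theorem 1, the results for the other spaces $W^{s,r}$, and the exact conditions under smoothing are new.

We borrow three ideas. The first is an expansion with a nonnegative remainder, which goes back to Vervaat (1972); see Gribkova, Wang and Zitikis (2025) and Beare and Kaji (2026b, Lemma 2.4). The second is to prove necessity by comparing two independent samples, as Beare and Kaji (2026b) do. The third is to separate a smoothed process into a centered part and a deterministic bias, as in Yukich (1992) and van der Vaart (1994).

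Section 2 treats differentiability, and Section 3 treats the estimator and its bias. The Appendix contains the proofs.

## 2 Functional differentiability of the Lorenz curve in Sobolev norms

Let $F$ be the cumulative distribution function (CDF) of a random variable $X\ge0$. Write $S:=1-F$ and $Q(p):=\inf\{x:F(x)\ge p\}$. Since $Q(u)=\int_0^\infty\mathbf 1\{F(x)<u\}dx$, the generalized Lorenz curve is

$$\alpha(F)(p):=\int_0^pQ(u)\,du=\int_0^\infty(p-F(x))_+\,dx. \tag{1}$$

It is finite for every $p<1$.

Throughout, $1\le r<\infty$ and $0\le s<1/r$ unless stated otherwise, and $\theta:=1/r-s\in(0,1]$. For $s=0$, let $\|\cdot\|$ be the norm $\|\cdot\|_r$ of $L^r(0,1)$. For $s>0$, let

$$\|\varphi\|:=\|\varphi\|_r+\left(\int_0^1\!\!\int_0^1\frac{|\varphi(p)-\varphi(q)|^r}{|p-q|^{1+sr}}\,dp\,dq\right)^{1/r}.$$

The functions of finite norm form the separable Banach space $W^{s,r}$. We also use the notation

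$$\|\varphi\|_w:=\left(\int_0^1|\varphi(p)|^r(1-p)^{-sr}dp\right)^{1/r},\qquad \bar p:=\frac{1+p}2 .$$

The candidate derivative, and the seminorm in which we measure perturbations, are

$$\alpha'_F(h)(p):=-\int_0^{Q(p)}h(x)\,dx,\qquad \|h\|_F:=\|\alpha_F'(|h|)\|_w. \tag{2}$$

When $F$ has a positive density $f$, a change of variables gives KB's expression $\alpha'_F(h)(p)=-\int_0^p(h/f)(Q(u))\,du$.

We consider two conditions on a family $F_t=F+th_t$, $t\in(0,1]$, of CDFs on $[0,\infty)$ with quantile functions $Q_t$.

**D.1** There is a measurable $h$ with $\|h\|_F<\infty$ such that $\|h_t-h\|_F\to0$ as $t\downarrow0$.

**D.2** The function $e_t(p):=(1-p)\,[Q_t(p)-Q(\bar p)]_+$ satisfies $\|e_t\|_w=o(t)$.

In the $L^1$ case, $\|h\|_F=\int|h|S\,dx\le E[X]\sup|h|$. Thus uniform convergence of $h_t$ implies **D.1** in that case whenever the mean is finite.

Condition **D.2** limits how far the perturbation moves mass to the right. It holds trivially if $1-F_t\le2(1-F)$. It does not follow from **D.1**. For example, take a finite-mean $F$ and mix it with a point mass at $t^{-4}$ of weight $t^2$. Then $h_t\to0$ uniformly, while $\int_0^1e_t\ge1/2-o(1)$.

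**Theorem 1** *Let $F$ be any CDF on $[0,\infty)$, and let $1\le r<\infty$ and $0\le s<1/r$.*

*i) There is a constant $C$, depending only on $s$ and $r$, such that $\|\alpha'_F(h)\|\le C\|h\|_F$ and, for every CDF $G$ on $[0,\infty)$,*

$$\|\alpha(G)-\alpha(F)-\alpha_F'(G-F)\|\le C\int_0^\infty|G-F|^{1+\theta}dx. \tag{3}$$

*ii) Under **D.1**, the convergence*

$$\left\|\frac{\alpha(F_t)-\alpha(F)}t-\alpha_F'(h)\right\|\to0\quad\text{as }t\downarrow0 \tag{4}$$

*holds if and only if **D.2** holds.*

In $L^1$, (3) is an equality with $C=1/2$ (Beare and Kaji, 2026b). The range of $s$ cannot be enlarged in a result that covers all $F$. Indeed, $\alpha'_F(h)$ is a step function for a two-point distribution, and nonconstant step functions have infinite norm when $sr\ge1$.

Theorem 1 contains KB's Theorem 1. Their conditions imply a finite mean, and their $h_t$ converge uniformly, so **D.1** holds for $L^1$. They also assume that $F_t$ is continuous, that $f\ge g$ for a positive nonincreasing $g$, and that $(1-p)/g(Q_t(p))$ is uniformly integrable. If $e_t(p)>0$, then

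$$\frac{1-p}2\le F(Q_t(p))-p\le t\sup|h_t|,\qquad [Q_t(p)-Q(\bar p)]\,g(Q_t(p))\le\frac{1-p}2 .$$

Hence $e_t(p)/t\le\sup|h_t|\,(1-p)/g(Q_t(p))$, and $e_t$ vanishes outside an interval of length $O(t)$. Uniform integrability gives **D.2**.

## 3 The delta method for a smooth distribution function estimator

Let $X_1,\dots,X_n$ be i.i.d. from $F$, with empirical CDF $F_n$. For a kernel $K$, let $a_0(z):=\int_{-\infty}^zK(u)\,du$.

**Assumption 1** *$K$ is a probability density with bounded support and $0<a_0(0)<1$. It is scaled so that a random variable $Z$ with density $K$ has $\operatorname{ess\,sup}|Z|=1$.*

For a CDF $G$ on $[0,\infty)$ and $b>0$, let $G^b$ be the CDF whose density is proportional to

$$\frac1{b\,a_0(x/b)}\int K\!\left(\frac{x-y}b\right)dG(y),\qquad x\ge0, \tag{5}$$

and put $G^0:=G$. KB's estimator is $\hat F:=F_n^{b_n}$. Define

$$\eta_j(z):=\int_0^\infty\frac{y^jK(y-z)}{a_0(y)}\,dy\quad(j=0,1),\qquad \varepsilon_b:=E[\eta_0(X/b)]-1 .$$

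For $G=F$, the function (5) has integral $1+\varepsilon_b$. We have $1-a_0(0)\le\eta_0\le1/a_0(0)$ on $[0,\infty)$ and $\eta_0=1$ on $[2,\infty)$. In particular, $|\varepsilon_b|\le CF(2b)$.

For a symmetric kernel, $\eta_0(0)=\log2$. An atom at zero therefore receives the wrong weight, and $\hat F$ is inconsistent if $0<F(0)<1$. For this reason we assume $F(0)=0$ whenever we smooth.

### 3.1 Weak convergence of the estimated Lorenz curve

Let $\mathcal Y$ be either $W^{s,r}$ or $C[0,1]$ with the uniform norm. With $\mathbb B$ a standard Brownian bridge, define

$$\Gamma_n:=\sqrt n\,[\alpha(\hat F)-\alpha(F)],\qquad \Gamma:=\alpha'_F(\mathbb B\circ F),\qquad \Delta_b:=\alpha(F^b)-\alpha(F).$$

Convergence in $\mathcal Y$ is understood to include membership in $\mathcal Y$. The relevant condition on $F$ is the following.

**T** If $\mathcal Y=W^{s,r}$, then $\int_0^1Q(p)^r(1-p)^{r/2-sr}dp<\infty$. If $\mathcal Y=C[0,1]$, then $E[X^2]<\infty$ and $Q$ is continuous on $(0,1)$.

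**Theorem 2** *Let $F$ be a CDF on $[0,\infty)$. Suppose either that $b_n=0$ for all $n$, or that Assumption 1 holds, $F(0)=0$, and $b_n>0$ is a nonrandom sequence tending to zero. Then $\Gamma_n$ converges weakly in $\mathcal Y$ if and only if **T** holds and $\sqrt n\,\Delta_{b_n}$ converges in $\mathcal Y$ to some $d$. In that case $\Gamma_n\Rightarrow\Gamma+d$.*

For a Pareto tail $S(x)\sim x^{-a}$, condition **T** holds in $W^{s,r}$ exactly when $a>2/(1+2\theta)$. For $r=1$ it reads $\int_0^\infty S^{3/2-s}dx<\infty$. At $s=0$ this is the condition of Beare and Kaji (2026b). At the excluded endpoint $s=1$ it becomes the tail condition of Beare and Kaji (2026a) for the quantile process, where $Q$ must also be locally absolutely continuous. For the empirical CDF and any $s<1$, no such smoothness is needed.

If $\Gamma_n\Rightarrow\Gamma$ in $C[0,1]$ and $E[X]>0$, Slutsky's lemma also gives the limit $(\Gamma-L\,\Gamma(1))/E[X]$ for the estimator of the normalized curve $L=\alpha(F)/E[X]$.

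### 3.2 Evaluation of the bias condition

Let $\pi_k:=F((k+1)b)-F(kb)$ for integers $k$. For a symmetric kernel, define

$$\gamma_r(b):=b\Big(\sum_k\pi_k^{r+1}\Big)^{1/r},\qquad \gamma_\infty(b):=b\max_k\pi_k,\qquad c_b:=E[\,b\,\eta_1(X/b)-X\,].$$

The first two quantities measure the concentration of $F$ at scale $b$. The variable defining $c_b$ vanishes for $X\ge2b$, so $|c_b|\le CbF(2b)$. We write $u_b\asymp v_b$ if $u_b=O(v_b)$ and $v_b=O(u_b)$.

**Theorem 3** *Suppose that Assumption 1 and **T** hold and that $F(0)=0$. The following statements hold as $b\downarrow0$.*

*i) $\|\Delta_b\|_{\mathcal Y}=O(b+|\varepsilon_b|)$.*

*ii) Let $K$ be symmetric, and let $\mathcal Y$ be $L^r$ or $C[0,1]$, with $r=\infty$ in the latter case. Put*

$$N_b:=\gamma_r(b)+|\varepsilon_b|+|c_b| .$$

*Then $\|\Delta_b\|_r=O(N_b)$. Moreover, $\|\Delta_b\|_r\asymp N_b$ if either a) $F$ vanishes near zero, or b) $F'(x)>0$ for Lebesgue almost every $x>0$.*

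*iii) Let $K$ be symmetric, and let $F$ have a positive Lipschitz density $f$ on $[0,\infty)$ with $\int_0^\infty|f'|<\infty$. Then $\|\Delta_b\|_{\mathcal Y}\asymp b^2$.*

KB's Assumption 1 implies the density condition in iii). Under that assumption alone, with a symmetric kernel as above, Theorems 2 and 3 give

$$\Gamma_n\Rightarrow\Gamma\ \text{ in }\mathcal Y\quad\Longleftrightarrow\quad \mathbf T\text{ holds and }\ nb_n^4\to0 .$$

The admissible bandwidths thus grow from $o(n^{-1/2})$ to $o(n^{-1/4})$, and no lower bound on $b_n$ is needed.

Cases a) and b) allow atoms and singular components. In either case an atom makes $\gamma_r(b)\asymp b$, so that $b_n=o(n^{-1/2})$ is necessary for the centered limit. For the Cantor distribution on $[1,2]$, we have $N_b\asymp b^{1+D}$ with $D=\log2/\log3$. The exact condition in $L^r$, $r<\infty$, is then $b_n=o(n^{-1/(2+2D)})$.

The lower bound in ii) does not hold for every $F$. For the uniform distribution on $[0,1]$ and small $b$, we have $F^b=F$ on $[0,1-b]$. Hence $\|\Delta_b\|_r=O(b^{2+1/r})$, although $N_b\asymp b^2$. For $s>0$, we determine the exact order of the bias only under iii).

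## A Appendix

The constant $C$ may change from line to line. In A.1 it depends only on $s$ and $r$. Afterwards it may also depend on $K$ and $F$.

### A.1 Proof of Theorem 1

For $\varphi\ge0$, the classical weighted Hardy inequality and a change of variables give, respectively,

$$\Big\|\int_0^p\varphi(v)\,dv\Big\|_w\le\theta^{-1}\|(1-p)\varphi(p)\|_w,\qquad \|\varphi(\bar p)\|_w\le2^\theta\|\varphi\|_w. \tag{6}$$

Here and below, norms are taken in the variable $p$. The next lemma collects standard estimates. Its part a) is the fractional Hardy inequality.

**Lemma 1** *a) $\|\varphi\|_w\le C\|\varphi\|$.*

*b) Let $V$ be nondecreasing. Suppose that, for each $p$, both $\sup_{(0,p]}|\varphi|$ and the variation of $\varphi$ on $(0,p]$ are at most $V(p)$. Then $\|\varphi\|\le C\|V\|_w$.*

*c) Suppose that $\varphi$ vanishes outside an interval of length $\ell\le1$, and that $\sup|\varphi|$ and the variation of $\varphi$ are at most $v$. Then $\|\varphi\|\le Cv\ell^\theta$.*

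**Proof of Theorem 1.** Lemma 1 b), with $V(p)=\int_0^{Q(p)}|h|$, gives $\|\alpha'_F(h)\|\le C\|h\|_F$. For $u,v\in[0,1]$, let

$$\rho(p;u,v):=(p-v)_+-(p-u)_++(v-u)\mathbf 1\{u<p\}=|p-v|\,\mathbf 1\{u\wedge v<p\le u\vee v\}.$$

For a Borel set $A$, put $R_A(p):=\int_A\rho(p;F(x),G(x))\,dx$. By (1) and (2),

$$R:=\alpha(G)-\alpha(F)-\alpha'_F(G-F)=R_{[0,\infty)}\ge0. \tag{7}$$

The function $\rho(\cdot\,;u,v)$ vanishes outside $(u\wedge v,u\vee v]$, and its supremum and variation are at most $2|u-v|$. Lemma 1 c) and Minkowski's integral inequality therefore give

$$\|R_A\|\le C\int_A|G-F|^{1+\theta}dx, \tag{8}$$

which proves i). Lemma 1 b) gives a second bound,

$$\|R_A\|\le C\Big\|\int_A|G-F|\,\mathbf 1\{F\wedge G<p\}\,dx\Big\|_w. \tag{9}$$

For ii), take $G=F_t$ and write $S_t:=1-F_t$. By **D.1** and i), (4) is equivalent to $\|R\|=o(t)$.

**Necessity of D.2.** If $Q(\bar p)\le x<Q_t(p)$, then $F_t(x)<p<\bar p\le F(x)$. Hence $\rho(\bar p;F(x),F_t(x))\ge(1-p)/2$. Integrating in $x$ gives $e_t(p)\le2R(\bar p)$. By (6) and Lemma 1 a), $\|e_t\|_w\le C\|R\|$.

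**Sufficiency of D.2.** Fix $\delta\in(0,1)$ and put $x_\delta:=Q(1-\delta)$. Divide $[0,\infty)$ into

$$A_1:=[0,x_\delta),\qquad A_2:=\{x\ge x_\delta:S_t\le4S\},\qquad A_3:=\{x\ge x_\delta:S_t>4S\}.$$

**The set $A_1$.** Since $\|h\|_F\ge\delta^{1/r}\int_{A_1}|h|$ for every $h$, we have $h_t\to h$ in $L^1(A_1)$. Also $|th_t|\le1$, and $th_t\to0$ in measure on $A_1$. By (8) and dominated convergence,

$$\|R_{A_1}\|/t\le C\int_{A_1}|h_t-h|+C\int_{A_1}|h|\,|th_t|^\theta\to0 .$$

**The set $A_2$.** Here $F(x)\wedge F_t(x)<p$ implies $4S(x)>1-p$, that is, $x<Q((3+p)/4)$. By (9) and two applications of the second inequality in (6),

$$\limsup_{t\downarrow0}\|R_{A_2}\|/t\le C\limsup_{t\downarrow0}\|h_t\mathbf 1_{[x_\delta,\infty)}\|_F=C\|h\mathbf 1_{[x_\delta,\infty)}\|_F .$$

The right side tends to zero as $\delta\to0$, by dominated convergence.

**The set $A_3$.** Let $x\in A_3$ satisfy $F_t(x)<p$. Consider $v$ in the interval $(F_t(x),(1+F_t(x))/2]$, whose length is $S_t(x)/2$. Each such $v$ satisfies $v<\bar p$ and $x<Q_t(v)$. It also satisfies $1-\bar v\ge S_t(x)/4>S(x)$, so that $Q(\bar v)\le x$. Therefore

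$$|F_t(x)-F(x)|\le S_t(x)\le2\int_0^{\bar p}\mathbf 1\{Q(\bar v)\le x<Q_t(v)\}\,dv .$$

Integrating in $x$ and using (9) and (6), we obtain

$$\|R_{A_3}\|\le C\Big\|\int_0^{\bar p}\frac{e_t(v)}{1-v}\,dv\Big\|_w\le C\|e_t\|_w=o(t).$$

Letting $t\to0$ and then $\delta\to0$ completes the proof. ■

**Proof of Lemma 1.** The claims are immediate for $s=0$, as are the bounds on $\|\varphi\|_r$ in b) and c). Let $s>0$.

a) Put $\psi(u):=\varphi(1-u)$ and $J_\tau:=\int_\tau^1|\psi|^ru^{-sr}du$. Fix $\lambda>1$ and $0<\tau<1/(2\lambda)$. Average the inequality

$$|\psi(u)|^r\le2^r|\psi(u)-\psi(v)|^r+2^r|\psi(v)|^r$$

over $v\in(\lambda u,2\lambda u)$, multiply by $u^{-sr}$, and integrate over $\tau<u<1/(2\lambda)$. Use $|v-u|\le2\lambda u$ in the first term and Fubini's theorem in the second. Adding the integral over $u\ge1/(2\lambda)$ gives

$$J_\tau\le C_\lambda\|\varphi\|^r+2^{r+1}\lambda^{sr-1}J_\tau .$$

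Since $sr<1$, we can choose $\lambda$ so that the last coefficient is at most $1/2$. If $\|\varphi\|<\infty$, then $J_\tau$ is finite, so $J_\tau\le2C_\lambda\|\varphi\|^r$. Now let $\tau\to0$.

b) For $j\ge0$, let $I_j:=(1-2^{-j},1-2^{-j-1}]$ and $V_j:=V(1-2^{-j-1})$. For $y>0$, the difference $|\varphi(p)-\varphi(p-y)|$ is at most $V_j$ on $I_j\cap(y,1)$, and its integral there is at most $yV_j$. Thus

$$\int_{I_j\cap(y,1)}|\varphi(p)-\varphi(p-y)|^rdp\le V_j^r\min(y,2^{-j}).$$

Integrate against $y^{-1-sr}dy$ and sum over $j$. The double integral in the norm is then at most $C\sum_jV_j^r2^{-j(1-sr)}$. This is at most $C\|V\|_w^r$, because $V\ge V_j$ on $I_{j+1}$.

c) In the same way, $\int_y^1|\varphi(p)-\varphi(p-y)|^rdp\le v^r\min(y,2\ell)$. Integration against $y^{-1-sr}dy$ gives $Cv^r\ell^{1-sr}$. ■

### A.2 Proof of Theorem 2

**Proof of Theorem 2.** Write $b=b_n$, $\varepsilon=\varepsilon_b$ and $S^b=1-F^b$. Let $Q^b$ and $\hat Q$ be the quantile functions of $F^b$ and $\hat F$. Define

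$$h_n:=\sqrt n(F_n-F),\qquad g_n:=\sqrt n(\hat F-F^b),\qquad U_n:=\sqrt n[\alpha(\hat F)-\alpha(F^b)],$$

so that $\Gamma_n=U_n+\sqrt n\Delta_b$. Put $\hat\varepsilon:=n^{-1}\sum_i\eta_0(X_i/b)-1$ and $\zeta_n:=\sqrt n(\hat\varepsilon-\varepsilon)$. When $b=0$, set $\varepsilon=\hat\varepsilon=0$; all the arguments below then apply with $g_n=h_n$.

The bounds on $\eta_0$ and $F(0)=0$ show that $1+\hat\varepsilon$ is bounded away from zero and that $\varepsilon\to0$. They also give $E[\zeta_n^2]\le CF(2b)\to0$, and $\hat\varepsilon\to0$ almost surely and in mean square.

For $x\ge b$ we have $a_0(x/b)=1$. With $E_Z$ denoting expectation over $Z$ alone, it follows that

$$S^b(x)=\frac{E_ZS(x-bZ)}{1+\varepsilon},\qquad g_n(x)=\frac{E_Zh_n(x-bZ)+\zeta_nS^b(x)}{1+\hat\varepsilon}\qquad(x\ge b). \tag{10}$$

The first formula and its analogue for $\hat F$ show that $F^b\to F$ and, almost surely, $\hat F\to F$ at every continuity point $x>0$. Once $|\varepsilon|\le1/2$, the first formula also gives

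$$S^b(x)\le2S(x-b)\quad(x\ge b),\qquad Q^b(p)\le Q(\bar p)+b. \tag{11}$$

**Step 1: Bounded ranges of income.** This step does not use **T**. For every $x\ge0$, the variable $(1+\hat\varepsilon)g_n(x)-\zeta_nS^b(x)$ is a centered, normalized sum of uniformly bounded i.i.d. variables. Hence $E[g_n(x)^2]\le C$. For $x\ge b$, (10) gives

$$E|g_n(x)-h_n(x)|\le C[F(x+b)-F(x-b)]^{1/2}+o(1).$$

By dominated convergence, $E\int_0^M|g_n-h_n|\to0$ for each finite $M>0$.

Let $U_n^M$ be the part of $U_n$ obtained by restricting the last integral in (1) to $x<M$. With $R_A$ now formed from the pair $(F^b,\hat F)$,

$$U_n^M(p)=-\int_0^M\mathbf 1\{F^b(x)<p\}\,g_n(x)\,dx+\sqrt nR_{[0,M)}(p).$$

Lemma 1 c), applied to indicators, and (8) give

$$\|U_n^M-\alpha'_F(h_n\mathbf 1_{[0,M)})\|\le C\int_0^M\Big\{|g_n-h_n|+|F^b-F|^\theta|h_n|+n^{-\theta/2}|g_n|^{1+\theta}\Big\}dx .$$

The right side tends to zero in mean. The map $h\mapsto\alpha_F'(h\mathbf 1_{[0,M)})$ is continuous from $L^1(0,M)$ to $W^{s,r}$. Donsker's theorem therefore yields

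$$U_n^M\Rightarrow\Gamma^M:=\alpha'_F((\mathbb B\circ F)\mathbf 1_{[0,M)})\quad\text{in }W^{s,r}. \tag{12}$$

**Step 2: Sufficiency in $W^{s,r}$.** Assume **T**. Fubini's theorem gives

$$\int_0^{Q(p)}\sqrt S\,dx=\sqrt{1-p}\,Q(p)+\int_0^p\frac{Q(v)}{2\sqrt{1-v}}\,dv .$$

So $\|S\|_F\le\|\sqrt S\|_F<\infty$ by (6). By the monotonicity of $Q$, the function $\omega(u):=u^{1/2+\theta}Q(1-u)$ satisfies

$$\omega(u)^r\le C\int_{1-u}^1Q(p)^r(1-p)^{r/2-sr}dp .$$

It is therefore bounded and tends to zero as $u\to0$. In particular, $\int S^{1+\theta}dx=(1+\theta)\int_0^1\omega(u)u^{-1/2}du<\infty$.

For $\lambda>1$, let $\Omega_n$ be the event that $1-F_n\le\lambda S$ everywhere. The inequality of Daniels (1945) states that $P(\Omega_n)\ge1-1/\lambda$. For $q\ge1$,

$$E[\,|h_n(x)|^q;\Omega_n]\le C_{q,\lambda}\min\{S(x),nS(x)^2\}^{q/2}. \tag{13}$$

Indeed, if $S(x)<1/n$, we use $|h_n|\le\lambda\sqrt nS$ on $\Omega_n$. If $S(x)\ge1/n$, we use the variance bound for $q\le2$, and Rosenthal's inequality $E|h_n|^q\le C_q(S^{q/2}+n^{1-q/2}S)$ for $q>2$.

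Minkowski's inequality and (13) with $q=r$ give

$$\sup_nE[\,\|h_n\mathbf 1_{[M,\infty)}\|_F^r;\Omega_n]\le C_\lambda\|\sqrt S\,\mathbf 1_{[M,\infty)}\|_F^r\to0\quad(M\to\infty). \tag{14}$$

The same bound holds for $\mathbb B\circ F$, without $\Omega_n$. Hence $\Gamma\in W^{s,r}$ almost surely, and $\Gamma^M\to\Gamma$ in probability.

Next use (13) with $q=1+\theta$, together with the identity $\int\psi(S)\,dx=\int_0^1Q(1-u)\psi'(u)\,du$ for increasing, absolutely continuous $\psi$ with $\psi(0)=0$. After the substitution $u=v/n$,

$$E\Big[n^{-\theta/2}\!\int|h_n|^{1+\theta};\Omega_n\Big]\le C_\lambda\int_0^n\omega(v/n)\min(v,v^2)^{(1+\theta)/2}v^{-3/2-\theta}dv\to0. \tag{15}$$

Dominated convergence applies because the factor multiplying $\omega$ equals $v^{-1/2}$ for $v\le1$ and $v^{-1-\theta/2}$ for $v>1$.

Now take $n$ so large that $b\le M$ and (11) holds. By (10) and (11), the supremum and variation on $(0,p]$ of the linear part of $U_n-U_n^M$ are at most

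$$\int_0^{Q(\bar p)+b}|g_n|\mathbf 1_{[M,\infty)}\le C\Big\{\int_0^{Q(\bar p)}\big(|h_n|\mathbf 1_{[M,\infty)}+|\zeta_n|S\big)+b\sup|h_n|\Big\}.$$

Apply Lemma 1 b) and (6) to this part. Apply (8), (10), (11) and Jensen's inequality to the remainder. We obtain

$$\|U_n-U_n^M\|\le C\Big\{\|h_n\mathbf 1_{[M,\infty)}\|_F+|\zeta_n|\,\|S\|_F+b\sup|h_n|+n^{-\theta/2}\!\int\big(|h_n|^{1+\theta}+|\zeta_nS|^{1+\theta}\big)\Big\}.$$

Since $\lambda$ is arbitrary, (14) and (15) show that $\lim_M\limsup_nP(\|U_n-U_n^M\|>\delta)=0$ for every $\delta>0$. With (12), this gives $U_n\Rightarrow\Gamma$ (Billingsley, 1999, Theorem 3.2). Sufficiency follows.

**Step 3: Sufficiency in $C[0,1]$.** Assume **T**, and put $H_n(x):=\int_0^xh_n$. When $E[X^2]<\infty$, $H_n$ converges weakly to $\int_0^\cdot\mathbb B\circ F$ in the space of continuous functions on the compactified half-line $[0,\infty]$ (Beare and Kaji, 2026b, Theorem 2.3). By (10) and (11),

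$$\sup_x\Big|\int_0^xg_n-H_n(x)\Big|\le\int_0^b|g_n|+C\big\{b\sup|h_n|+|\zeta_n|E[X]+|\hat\varepsilon|\sup|H_n|\big\}=o_p(1).$$

Applying (7) to $F^b$ and $\hat F$ in both orders gives, uniformly in $p\in(0,1)$,

$$-H_n(Q^b(p))-o_p(1)\le U_n(p)\le-H_n(\hat Q(p))+o_p(1).$$

Let $\Pi$ be the projection of $[0,\infty]$ onto $[Q(0+),Q(1-)]$. Then $H_n=H_n\circ\Pi$ almost surely. The monotone functions $\Pi\circ Q^b$ and, almost surely, $\Pi\circ\hat Q$ converge pointwise to $Q$. Since $Q$ extends to a continuous map from $[0,1]$ onto $[Q(0+),Q(1-)]$, this convergence is uniform in the metric of $[0,\infty]$. The asymptotic equicontinuity of $H_n$ now gives $U_n=-H_n\circ Q+o_p(1)\Rightarrow\Gamma$.

**Step 4: Necessity.** Fix $\delta\in(0,1)$ and a continuity point $M>0$ with $F(M)>1-\delta$. On $(0,1-\delta)$ we have $\Gamma=\Gamma^M$ and, with probability tending to one, $U_n=U_n^M$. By (12), $U_n\Rightarrow\Gamma$ in $L^1(0,1-\delta)$.

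Suppose that $\Gamma_n$ converges weakly in $\mathcal Y$. So does the difference of two independent copies, in which the bias cancels. On each $(0,1-\delta)$, the limit of this difference has the law of $\sqrt2\,\Gamma$. Hence, with probability one, $\Gamma$ agrees almost everywhere with an element of $\mathcal Y$.

Let $X'$ be an independent copy of $X$. For $p\ge1/2$,

$$\operatorname{Var}\Gamma(p)=\tfrac12E\big[(X\wedge Q(p)-X'\wedge Q(p))^2\big]\ge\tfrac12(1-p)[Q(p)-Q(1/2)]^2. \tag{16}$$

Let $\mathcal Y=W^{s,r}$. Then $\|\Gamma\|_w<\infty$ almost surely, by Lemma 1 a). Put $\xi_\delta:=\int_0^{1-\delta}|\Gamma|^r(1-p)^{-sr}dp$. Gaussianity and the Cauchy–Schwarz inequality give $E[\xi_\delta^2]\le C(E\xi_\delta)^2$. By the Paley–Zygmund inequality, $P(\xi_\delta\ge E\xi_\delta/2)$ is bounded below uniformly in $\delta$. Since $\xi_\delta\le\|\Gamma\|_w^r$, we get $\sup_\delta E\xi_\delta<\infty$. With (16), this is **T**.

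Let $\mathcal Y=C[0,1]$. The paths of $\Gamma$ are left-continuous, so they must be continuous and bounded on $(0,1)$. A jump of $Q$ at $p$ would give $\Gamma$ the almost surely nonzero jump $-\mathbb B(p)[Q(p+)-Q(p)]$. Thus $Q$ is continuous. Boundedness of the paths forces $\sup_p\operatorname{Var}\Gamma(p)<\infty$. Fatou's lemma in (16) then gives $E[(X-X')^2]<\infty$, and so $E[X^2]<\infty$.

In both cases **T** holds, so $U_n\Rightarrow\Gamma$ in $\mathcal Y$. The deterministic sequence $\sqrt n\Delta_b=\Gamma_n-U_n$ is tight, hence relatively compact. For each of its limit points $d$, the limit law of $\Gamma_n$ is that of $\Gamma+d$, which has mean $d$. The limit point is therefore unique. ■

### A.3 Proof of Theorem 3

Let $\tilde F$ and $\tilde Q$ be the CDF and quantile function of $Y:=X+bZ$, with $Z$ independent of $X$. Put $D_b(p):=\int_0^p(Q-\tilde Q)$ and $q_b:=\tilde F(b)\le F(2b)$. Thus $-D_b$ is the bias from smoothing without boundary correction. Its size is given by the following lemma, proved at the end.

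**Lemma 2** *Suppose that Assumption 1 holds, $K$ is symmetric and $F(0)=0$. Let $\sigma^2:=E[Z^2]$ and $1\le r\le\infty$. Then*

$$\|D_b\|_r\le C\gamma_r(b),\qquad \gamma_r(b)\le C\big\{\|D_b\|_{L^r(q_b,1)}+b|\varepsilon_b|\big\}. \tag{17}$$

*If $F$ has a finite derivative at $Q(p)$, then $D_b(p)/b^2\to\sigma^2F'(Q(p))/2$.*

**Proof of Theorem 3.** Write $\varepsilon=\varepsilon_b$ and $p_b:=F^b(b)$. By (5), $p_b\le CF(2b)$. Take $b$ so small that $|\varepsilon|\le1/2$ and $p_b\le1/2$.

**Step 1: Part i).** By (11), the supremum and variation of $\Delta_b$ on $(0,p]$ are at most

$$\int_0^p|Q^b-Q|\,du=\int_0^\infty|F^b\wedge p-F\wedge p|\,dx\le\int_0^{Q(\bar p)+b}|F^b-F|\,dx .$$

On $[0,b]$ the last integrand is at most $CF(2b)$. For $x\ge b$ we use (10). For $W^{s,r}$, we then apply Lemma 1 b), (6) and $\|S\|_F<\infty$; for $C[0,1]$, we use $\int S<\infty$. This gives

$$\|\Delta_b\|_{\mathcal Y}\le C\Big\{bF(2b)+\int_b^\infty|E_ZS(x-bZ)-S(x)|\,dx+|\varepsilon|\Big\}. \tag{18}$$

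The integral is at most $b$, because $S$ has variation at most one. This proves i).

**Step 2: The upper bound in ii).** The map $p\mapsto p':=p-\varepsilon(1-p)$ takes $(p_b,1)$ onto $(q_b,1)$. By (10), $Q^b(p)=\tilde Q(p')$ for $p>p_b$. The measures $(1+\varepsilon)\,dF^b$ and $d\tilde F$ agree on $(b,\infty)$, and by (5) and $E[Z]=0$,

$$(1+\varepsilon)\int_{x\le b}x\,dF^b-\int_{x\le b}x\,d\tilde F=c_b .$$

It follows that $(1+\varepsilon)\alpha(F^b)(p)=\int_0^{p'}\tilde Q+c_b$ for $p>p_b$. Equivalently,

$$(1+\varepsilon)\Delta_b(p)=-D_b(p')+c_b-\varepsilon\,m_b(p)\qquad(p>p_b), \tag{19}$$

where

$$m_b(p):=\alpha(F)(p)+(1-p)\int_0^1Q(p-v\varepsilon(1-p))\,dv .$$

We have $0\le m_b(p)\le\alpha(F)(p)+(1-p)Q(\bar p)$. This bound belongs to $L^r$, by **T** and (6) if $r<\infty$, and by $E[X]<\infty$ if $r=\infty$. Hence (17) and (19) give $\|\Delta_b\|_{L^r(p_b,1)}\le CN_b$.

For $p\le p_b$, we have $0\le\alpha(F^b)(p)\le bp_b$. Since $|p_b-q_b|\le|\varepsilon|$, we also have $0\le\alpha(F)(p)\le2bF(2b)+|\varepsilon|Q(1/2)$. Therefore

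$$\|\Delta_b\|_{L^r(0,p_b)}\le C\{bF(2b)^{1+1/r}+|\varepsilon|\}\le CN_b ,$$

where the last step uses $F(2b)=\pi_0+\pi_1$.

**Step 3: The lower bound in ii).** In case a), $\varepsilon=c_b=p_b=q_b=0$ for small $b$. Then $\Delta_b=-D_b$, and (17) gives the claim.

Consider case b). At least half the mass of $F$ lies in $O(1/b)$ cells of length $b$. By Hölder's inequality,

$$N_b\ge\gamma_r(b)\ge b^2/C. \tag{20}$$

Suppose that $\|\Delta_b\|_r/N_b\to0$ along some sequence $b\to0$. Passing to a subsequence, we may assume that

$$c_b/N_b\to c,\qquad \varepsilon/N_b\to e,\qquad b^2/N_b\to\lambda\in[0,\infty).$$

By (17) and (19), $N_b\le C(\|\Delta_b\|_r+|c_b|+|\varepsilon|)$. Thus $(c,e)\ne(0,0)$.

Let $m(x):=\int_0^xS=E[X\wedge x]$, so that $m(Q(q))=\alpha(F)(q)+(1-q)Q(q)$. Under b), $F$ is strictly increasing on $[0,\infty)$ and $Q$ is continuous. Divide (19) by $N_b$ and change variables to $q=p'$. Along a further subsequence,

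$$D_b(q)/N_b\to c-e\,m(Q(q))\quad\text{for almost every }q\in(0,1).$$

Comparing this with the last assertion of Lemma 2, we find

$$c-e\,m(x)=\tfrac12\lambda\sigma^2F'(x) \tag{21}$$

for $F$-almost every $x$ at which $F'$ exists and is finite. Under b), every $F$-null subset of $(0,\infty)$ is Lebesgue null. So (21) holds for Lebesgue almost every $x>0$. If $\lambda=0$, it would force $c=e=0$. Hence $\lambda>0$.

Consequently $\gamma_r(b)=O(b^2)$ along the subsequence. Consider the histogram density that equals $\pi_k/b$ on the $k$th cell. Its $(r+1)$th power has integral $(\gamma_r(b)/b^2)^r$, and its supremum is $\gamma_\infty(b)/b^2$. These densities are therefore bounded in $L^{r+1}$, and their distributions converge weakly to $F$. It follows that $F$ is absolutely continuous.

Equation (21) now shows that $S$ is twice continuously differentiable on $(0,\infty)$, with $S''=2eS/(\lambda\sigma^2)$. Since $S(0)=1$ and $S$ decreases to zero, $S(x)=\exp(-\mu x)$ for some $\mu>0$.

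It remains to exclude the exponential distribution. Put $M_b:=E[\exp(\mu bZ)]$. For this $F$, the function (5) equals $\mu\exp(-\mu x)E[\exp(\mu bZ)\mid Z\le x/b]$. Hence

$$1+\varepsilon-M_b=\int_0^b\mu\exp(-\mu x)\big\{E[\exp(\mu bZ)\mid Z\le x/b]-M_b\big\}dx=-\kappa_0\mu^2b^2+O(b^3),$$

where $\kappa_0:=-\int_0^1E[Z\mid Z\le z]\,dz>0$. By (10), for $p>p_b$,

$$Q^b(p)-Q(p)=\frac1\mu\log\frac{M_b}{1+\varepsilon}=\kappa_0\mu b^2+O(b^3).$$

So $\Delta_b$ is affine on $(1/2,1)$ with slope of exact order $b^2$, and $\|\Delta_b\|_r\ge b^2/C$. Since $\lambda>0$, this contradicts $\|\Delta_b\|_r/N_b\to0$.

**Step 4: Part iii).** Condition **T** for $\mathcal Y$ implies **T** for $L^1$. By ii) and (20), $\|\Delta_b\|_{\mathcal Y}\ge\|\Delta_b\|_1\ge b^2/C$.

For the upper bound we use (18). Its first term is $O(b^2)$. Since $E[Z]=0$, Taylor's formula bounds its integral by $b^2\int|f'|$. Finally,

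$$\eta_0(z)-1=\int_0^1K(y-z)\Big(\frac1{a_0(y)}-1\Big)dy-a_0(-z),$$

and $\int_0^\infty K(y-z)\,dz=a_0(y)$. By symmetry,

$$\int_0^2(\eta_0-1)\,dz=\int_0^1[1-a_0(y)-a_0(-y)]\,dy=0 .$$

Thus $\varepsilon=b\int_0^2[\eta_0(z)-1][f(bz)-f(0)]\,dz=O(b^2)$. ■

**Proof of Lemma 2.** Let $\Psi(x):=\int_{-\infty}^xF$ and $\kappa(u):=E[(Z-|u|)_+]$. By the symmetry of $K$,

$$\beta_b(x):=\int_{-\infty}^x(\tilde F-F)=E_Z\Psi(x-bZ)-\Psi(x)=b\int\kappa\Big(\frac{x-y}b\Big)dF(y).$$

The function $\kappa$ is at most one, is nonincreasing in $|u|$, and is positive exactly on $(-1,1)$. Shift $F$ and $\tilde F$ to the right by $b$, and apply (7) in both orders. This gives

$$0\le\beta_b(\tilde Q(p))\le D_b(p)\le\beta_b(Q(p)). \tag{22}$$

On the $k$th cell, $\beta_b\le b(\pi_{k-1}+\pi_k+\pi_{k+1})$. The first inequality in (17) follows from (22) and Hölder's inequality.

For the second inequality, note that $\eta_0$ is continuous, $\eta_0\le2$ and $\eta_0(0)=\log2<3/4$. Choose $\delta\in(0,1)$ with $\eta_0\le3/4$ on $[0,\delta]$. Then $\varepsilon_b\le-F(\delta b)/4+F(2b)-F(\delta b)$, so

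$$F(\delta b)\le4|\varepsilon_b|+4[F(2b)-F(\delta b)].$$

Let $\nu$ be the restriction of the law of $X$ to $(\delta b,\infty)$, and let $\gamma^*$ be $\gamma_r(b)$ computed from $\nu$. Since $|\varepsilon_b|\le1$, the last display gives

$$\gamma_r(b)\le C\{\gamma^*+bF(\delta b)^{1+1/r}\}\le C\{\gamma^*+b|\varepsilon_b|\}. \tag{23}$$

Choose $u_1<1$ with $P(1-\delta<Z\le u_1)>0$, and a positive integer $\ell$ with $u_1+1/\ell<1$. Divide each cell into $\ell$ equal subintervals $J$. On the event $\{X\in J,\ X>\delta b,\ 1-\delta<Z\le u_1\}$, we have $Y>b$ and $\beta_b(Y)\ge b\,\kappa(u_1+1/\ell)\,\nu(J)$. For $r<\infty$, (22) and convexity give

$$\|D_b\|^r_{L^r(q_b,1)}\ge E[\beta_b(Y)^r;Y>b]\ge C^{-1}b^r\sum_J\nu(J)^{r+1}\ge C^{-1}\ell^{-r}(\gamma^*)^r .$$

For $r=\infty$, the same events give $\|D_b\|_{L^\infty(q_b,1)}\ge C^{-1}b\max_J\nu(J)\ge\gamma^*/(C\ell)$. With (23), this proves (17).

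Finally, suppose that $F$ is differentiable at $x=Q(p)$. Then

$$\Psi(x+v)=\Psi(x)+F(x)v+F'(x)v^2/2+o(v^2).$$

Hence $\beta_b(x+v)/b^2\to\sigma^2F'(x)/2$, uniformly in $|v|\le b$. Since $|\tilde Q-Q|\le b$, the last assertion follows from (22). ■
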